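# A 1.189-APPROXIMATION ALGORITHM FOR THE ELEVATED MEAN PROBLEM ON CONNECTED SUBGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Elevated Mean problem asks for a connected set of vertices whose total value, divided by the square root of its size, is as large as possible. Yu gave a $\sqrt2$-approximation, and a recent prize-collecting algorithm of Gholami et al. implies the ratio $1.353$. We give a deterministic polynomial-time algorithm with ratio $1.189<\sqrt[4]{2}$. For the size-restricted problem we obtain the same ratio if the size bound may be exceeded by a constant factor.

The proof has two parts. The first rounds a fractional packing of small trees, losing a factor $1.4128$ on the length and nothing on the prize. The second extends this guarantee to trees of any size by using dual prices to remove one band of distance scales at a time.

## 1. Introduction

Many monitoring tasks ask whether some connected part of a network behaves unusually. For example:

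- **Security:** compromised machines tend to be linked to one another.
- **Public health:** excess cases tend to appear in adjacent districts.

A standard test gives each connected set a score and examines the largest score. For a shift in the mean of Gaussian observations, the score is the sum of the observations divided by the square root of their number [3]. We study how well this score can be maximized in polynomial time, on an arbitrary graph with nonnegative vertex values.

### 1.1. Related Work.

The statistical power of the exact scan is analyzed in [3], and convex relaxations are studied in [2, 9]. Yu [10] obtained the first constant ratios. These are $\sqrt2$ for the unrestricted problem, through Garg's $k$-MST algorithm [4], and $3+\varepsilon$ under a size bound. The latter drops to $2$ if Yu's reduction is applied to the unrooted budgeted tree algorithm of Paul et al. [8].

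Gholami, Hajiaghayi, Jabbarzade, Mahdavi and Yun [5, Theorem 2] gave a Lagrangian-multiplier-preserving $(2\sqrt2-1+\varepsilon)$-approximation for Prize-Collecting Steiner Tree (PCST). The last step of our proof of Theorem 3.10 turns this into the ratio $1.353$ for Elevated Mean, the best we can derive from earlier work. Ordinary PCST approximations such as [1] do not fit that step, because they also lose a constant factor on the uncollected prize.

Our methods are closest to the $1.288$-approximation for Steiner tree of Li, Zeng, Zhang and Zhang [7]. From it we take the linear program over small terminal sets and the rounding that attaches new terminals to marked ones. We also take their two-stage analysis, which uses paths to the root at early times and charges each edge once or twice at late times.

Their analysis requires every terminal to be fully covered, and it uses extra constraints in the linear program. We handle partial coverage and replace those constraints by a moving threshold, so that the dual consists of vertex prices. Our scale reduction is built on these prices. Related reductions appear in [7], for mandatory terminals, and in [5], which also compresses small scales into a modified metric. The moats in Section 4 are those of Goemans and Williamson [6].

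### 1.2. Structure of the Paper.

Section 2 defines the problems. Section 3 gives the rounding (Theorem 3.3), the prize-collecting guarantee (Theorem 3.9), and the two Elevated Mean results (Theorems 3.10 and 3.11). Section 4 proves the inequality behind the rounding. Section 5 compares the ratios and lists what remains open.

## 2. Problem

### 2.1. Elevated Mean Problem.

We are given a graph $G=(V,E)$ with $n$ vertices and rational values $p:V\to\mathbb Q^{\ge0}$. The *score* of a nonempty connected set $S$ is $p(S)/\sqrt{|S|}$, where $p(S)=\sum_{v\in S}p(v)$. The Elevated Mean problem maximizes the score. The $k$-Elevated Mean problem adds the constraint $|S|\le k$. An $(a,C)$ *bi-criteria approximation* for it returns a connected set of size at most $Ck$ and score at least $OPT/a$.

### 2.2. Prize-Collecting Steiner Tree Problem.

An *instance* $(V,d,\pi)$ consists of a rational pseudometric $d$ on $V$ and rational prizes $\pi\ge0$. Its *terminals* are $R=\{v:\pi_v>0\}$.

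Let $F$ be a possibly empty subgraph of the complete graph on $V$. We write $d(F)$ for its length, $\operatorname{comp}(F)$ for its number of components, and $f(F)$ for the sum of a vertex function $f$ over $V(F)$. We want a tree $T$ with large $\pi(T)-d(T)$.

Let $\operatorname{st}(J)$ be the minimum length of a tree containing $J$. Some optimal tree has at most $2|J|$ vertices, so it can be found by enumeration when $|J|$ is bounded.

We use two known facts. The first is the Lagrangian form of the Goemans–Williamson guarantee, with penalties $\sigma/2$.

**Fact 2.1** ([6]). *Given a connected graph with costs $c\ge0$, prizes $\sigma\ge0$ and a root $r$, one can find in polynomial time a tree $T\ni r$ such that $\sigma(T)-c(T)\ge\sigma(O)-2c(O)$ for every tree $O\ni r$.*

The second is standard and follows by cutting a tree greedily from its leaves (see, e.g., [7, Lemma 4.1]).

**Fact 2.2.** *Let $T$ be a tree and $\ell\ge1$ an integer.*

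*(a) Any subset of $V(T)$ can be partitioned into sets that lie in edge-disjoint subtrees, have size at most $2\ell$, and, with at most one exception, have size at least $\ell$.*

*(b) If $T$ has at least $\ell$ edges, they can be partitioned in polynomial time into subtrees with between $\ell$ and $3\ell$ edges.*

## 3. Algorithm

Throughout, $\rho=1.4128$.

### 3.1. Rounding a Fractional Packing.

Let $Q$ be a tree with root $r$ and lengths $c\ge0$. Let $J\subseteq V(Q)\setminus\{r\}$ be a set of terminals with prizes $\sigma\ge0$. For a set $Y\subseteq J$ of *marked* terminals, define the *gain*
$$g(Y)=\max\ \bigl(\sigma(X)-c(E')\bigr).$$
The maximum is over $X\subseteq J\setminus Y$ and edge sets $E'\subseteq E(Q)$ that join every vertex of $X$ to $Y\cup\{r\}$.

**Definition 3.1.** A *marking process* is an increasing continuous-time Markov chain $(Y_t)$ on the subsets of $J$ that starts at $\emptyset$ and reaches $J$ almost surely. In every state, each unmarked terminal must become marked at total rate at most $1$.

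The following lemma is proved in Section 4.

**Lemma 3.2.** *Every marking process satisfies $\mathbb E\int_0^\infty g(Y_t)\,dt\ge\sigma(J)-\rho\,c(Q)$.*

**Theorem 3.3.** *Fix $b$. Suppose we are given weights $x_J\ge0$ on nonempty sets $J\subseteq V$ of size at most $b$, with $\sum_{J\ni v}x_J\le1$ for all $v$. Suppose we are also given anchors $r_J\in J$, prizes $\sigma\ge0$ and a number $\tau\ge0$. In deterministic polynomial time one can find a graph $F$, each component of which contains the anchor of a set of positive weight, such that*
$$\sigma(F)-d(F)-\tau\operatorname{comp}(F)\ \ge\ \sum_Jx_J\bigl(\sigma(J)-\rho(\operatorname{st}(J)+\tau)\bigr).$$

*Proof.* Discard the sets of weight zero and add an artificial root $r$. Let $Q_J$ be an optimal tree for $J$ together with an edge $rr_J$ of length $\tau$. Let $g_J$ be its gain function.

We define a potential $W_J$ on the subsets of $J$ by downward recursion. Put $W_J(J)=0$. For $Y\subsetneq J$, let $W_J(Y)$ be the largest $W$ for which some vector $\gamma\ge0$ on $J\setminus Y$ satisfies
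$$\gamma(J\setminus Y)\le g_J(Y),\qquad W\le W_J(Y\cup X)+\gamma(X)\quad(\emptyset\ne X\subseteq J\setminus Y).\tag{3.1}$$
This is a linear program of constant size. By duality,
$$W_J(Y)=h\,g_J(Y)+\sum_X\nu_XW_J(Y\cup X)$$
for some probability distribution $\nu$ on the nonempty sets $X$ and some $h\ge\max_v\sum_{X\ni v}\nu_X>0$.

The chain that moves from $Y$ to $Y\cup X$ at rate $\nu_X/h$ is a marking process with mean holding time $h$ at $Y$. Its expected integrated gain is therefore $W_J(\emptyset)$. By Lemma 3.2,
$$W_J(\emptyset)\ge\sigma(J)-\rho(\operatorname{st}(J)+\tau).\tag{3.2}$$

The algorithm maintains a set $Y$, initially empty, and purchased edges that connect $Y$ to $r$. Put $\Phi(Y)=\sum_Jx_JW_J(Y\cap J)$. In the current state, abbreviate $g_J=g_J(Y\cap J)$ and let $X_J$ attain this gain. Let $\gamma^J$ be an optimal vector in (3.1), extended by zero.

Adding $X_J$ to $Y$ lowers $\Phi$ by at most $D_J=\sum_Ix_I\gamma^I(X_J)$. The packing constraints give
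$$\sum_{J:\,g_J>0}x_JD_J\le\sum_Ix_I\gamma^I(V)\le\sum_{J:\,g_J>0}x_Jg_J.$$
So if some gain is positive, there is a $J$ with $g_J>0$ and $D_J\le g_J$. We buy a minimal edge set attaining this gain and add $X_J$ to $Y$. The quantity $\sigma(Y)-(\text{length bought})+\Phi(Y)$ does not decrease.

After at most $|V|$ steps all gains are zero. Taking $X=J\setminus Y$ in (3.1) then shows that $\Phi(Y)\le0$. Delete $r$ from the purchased graph to obtain $F$. Every component contains an anchor whose root edge was bought at price $\tau$, so (3.2) proves the claim. □

### 3.2. Reduction to Small Trees.

Fix a sufficiently small $\delta\le1/10$ with $1/\delta$ an integer, and put
$$L=\delta^{-3},\qquad b=4^{L+1}/\delta^2.$$
Constants hidden by $O(\cdot)$ in the error bounds below are absolute.

We first describe one *round*. Its input is an instance $(V,d,\pi)$ and a scale $\eta>0$, and its output is a new instance $(V,d',\pi')$. Put $\bar\tau=4^L\eta$.

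For $\tau\ge0$, with $J$ ranging over the nonempty subsets of $R$ of size at most $b$, let
$$LP(\tau)=\min\Bigl\{\sum_J\rho(\operatorname{st}(J)+\tau)x_J+\sum_{v\in R}\pi_vy_v\ :\ \sum_{J\ni v}x_J+y_v=1\ \ (v\in R),\ \ x,y\ge0\Bigr\}.$$
The dual maximizes $\alpha(R)$ subject to $\alpha\le\pi$ and $\alpha(J)\le\rho(\operatorname{st}(J)+\tau)$. An optimal $\alpha$ is nonnegative, since raising its negative entries to zero preserves feasibility. We set $\alpha=0$ outside $R$. Also define
$$\Gamma(\tau)=\min_F\ \bigl(\pi(V)-\pi(F)+d(F)+\tau\operatorname{comp}(F)\bigr).$$

**Lemma 3.4.** *For $\tau\le\bar\tau$ we have $\Gamma(\tau)\le LP(\tau)\le\rho\,\Gamma(\tau)+\eta|R|$.*

*Proof.* The first inequality is Theorem 3.3. For the second, take a forest attaining $\Gamma(\tau)$ and split the terminals of each component by Fact 2.2(a) with $\ell=b/2$. This creates at most $2|R|/b$ additional sets, whose extra cost is at most $2\rho\tau|R|/b\le\eta|R|$. □

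**Choice of $\tau$.** Solve the program for $\tau=2^i\eta$, $L<i\le2L$. Keep the value of $\tau$, with optimal solutions $x$ and $\alpha$, for which $\omega=\tau\sum_Jx_J$ is least.

For each candidate, reusing its solution shows that $LP(\tau/2)\le LP(\tau)-\omega/2$. These inequalities telescope, so the chosen candidate has
$$\omega\le2\,LP(\bar\tau)/L.\tag{3.3}$$
Write
$$A=\alpha(V)=LP(\tau),\qquad\Delta=\omega/\delta^2+\delta A.$$

**New prizes.** On the set $\{v:\alpha_v<\pi_v\}$, join two vertices if their distance is at most $\tau/\delta^2$. Call the resulting components *clusters*, and let $m$ be their number. In each cluster $K$, give one representative the prize $\pi'=\pi(K)-\alpha(K)$. All other new prizes are zero, so $\pi'(V)=\pi(V)-A$.

By complementary slackness, every cluster vertex has $\sum_{J\ni v}x_J=1$. The representatives are more than $\tau/\delta^2$ apart. Doubling an optimal tree into a tour shows that a set $J$ contains at most $1+2\delta^2\operatorname{st}(J)/\tau$ of them. Hence
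$$\tau m\le\omega+2\delta^2A,\qquad\text{and so}\qquad\tau m/\delta\le2\Delta.\tag{3.4}$$

**New distances.** Put $\beta_v=(1-\delta)^2\alpha_v/\rho$ if $\alpha_v\ge\eta$, and $\beta_v=0$ otherwise. Every positive $\beta_v$ is at least $\eta/2$. Define $\operatorname{net}(F)=d(F)-\beta(F)$.

**Lemma 3.5.** *Every tree $Q$ satisfies $\beta(Q)\le(1-\delta)(d(Q)+\tau)$. In particular, $\operatorname{net}(Q)\ge-\tau$.*

*Proof.* Let $U=\{v\in V(Q):\alpha_v\ge\eta\}$. Fact 2.2(a) and dual feasibility give
$$\alpha(U)\le\rho d(Q)+\rho\tau(1+2|U|/b)\le\rho(d(Q)+\tau)+\delta\alpha(U).$$
Rearranging proves the claim. □

We build an auxiliary graph on $V$. Vertices in the same cluster are joined by edges of length zero. For all $u,v\in V$ and $J\subseteq R$ with $|J|\le b$, we add a *link* $uv$ of length
$$\operatorname{st}(J\cup\{u,v\})-\beta(J)+7\tau/\delta.$$
These lengths are positive by Lemma 3.5. Let $d'$ be the shortest-path pseudometric of the auxiliary graph. This completes the round.

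The analysis uses the following operation. Let $P$ be a subtree of a tree $Q$. Deleting the edges of $P$ leaves one *bush* at each vertex of $P$. To *trim* $Q$, replace each bush with positive $\operatorname{net}$ by its vertex on $P$. This does not increase $\operatorname{net}(Q)$. By Lemma 3.5, every bush $B$ then satisfies
$$d(B)\le\beta(B)\le\tau/\delta.\tag{3.5}$$

We first show that a good tree survives the round.

**Lemma 3.6.** *For every tree $T$ there is a tree $T'$ with*
$$\pi'(T')-\rho d'(T')\ge\pi(T)-\rho d(T)-\eta|R|-O(\Delta+\tau/\delta).$$

*Proof.* Let $X$ contain one vertex of $T$ from each cluster that $T$ meets. If there is no such cluster, let $X$ be any single vertex of $T$. Let $P$ be the minimal subtree containing $X$, rooted at some $x_0\in X$, and trim $T$ along $P$.

Cutting $P$ at $X$ and at its branch vertices gives at most $2|X|$ downward paths. We cut these further into segments, and assign to each segment the bushes at all its vertices except the first. A segment ends when its bushes reach $\beta$-weight $\tau/\delta^2$, or when its path ends. There are at most $2(m+1)+\delta^2A/\tau$ segments.

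By (3.5), the bushes of a segment have weight at most $2\tau/\delta^2$. They therefore contain at most $b$ vertices of positive weight, and these vertices define a link between the ends of the segment.

The links form a connected graph containing $X$. Every bush except the one at $x_0$ is assigned exactly once, so the links have total length at most
$$\operatorname{net}(T)+\tau+\frac{7\tau}{\delta}\Bigl(2(m+1)+\frac{\delta^2A}{\tau}\Bigr)=\operatorname{net}(T)+O(\Delta+\tau/\delta).$$
Attach the representatives of the clusters met by $T$ at zero cost. The resulting tree $T'$ has $\pi'(T')\ge\pi(T)-\alpha(T)$. The lemma follows from $\rho\beta(T)\ge\alpha(T)-2\delta A-\eta|R|$. □

In the other direction, two links may claim the prize of the same vertex. The next lemma removes this double counting.

**Lemma 3.7.** *Let $F$ be a graph and $Q$ a tree, both containing $u$ and $v$. In polynomial time we can extend $F$, without creating new components, to a graph $\tilde F$ in which $u$ and $v$ are connected and*
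$$\operatorname{net}(\tilde F)\le\operatorname{net}(F)+\operatorname{net}(Q)+\tau+\frac{3\tau}{\delta}\bigl(\operatorname{comp}(F)-\operatorname{comp}(\tilde F)\bigr).$$

*Proof.* Trim $Q$ along its path from $u$ to $v$, and number the bushes $B_0,B_1,\dots$ along this path. While $v$ is not in the current component of $u$, perform the following step. Let $B_i$ be the last bush that meets the component of $u$. Let $i'\ge i$ be the first index such that $B_{i'}$ meets another component. Add $B_i,\dots,B_{i'}$ and the path edges between them.

Each step lowers the number of components. Call the added path edges, together with the bushes strictly between $B_i$ and $B_{i'}$, the *interior* of the step. The vertices of these bushes are new. By (3.5), the step raises $\operatorname{net}$ by at most the net length of its interior plus $2\tau/\delta$.

The next step starts at an index at least $i'$, so the interiors are disjoint. If there are $j$ steps, removing their interiors from $Q$ leaves at most $j+1$ trees. By Lemma 3.5, the interiors have total net length at most $\operatorname{net}(Q)+(j+1)\tau$. The claim follows. □

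**Lemma 3.8.** *Given a graph $F'$, we can find in polynomial time a graph $F$ with $\operatorname{comp}(F)\le\operatorname{comp}(F')$ and*
$$\pi(F)-d(F)\ge\pi'(F')-d'(F')-O(\Delta).$$

*Proof.* Replace the edges of $F'$ by shortest paths in the auxiliary graph, and call the result $F''$. Its links have total length at most $d'(F')$. Let $S$ be the union of the clusters that $F''$ meets.

We first connect each of these clusters. Apply Theorem 3.3 to the sets $J$ that meet $S$, with anchors in $S$ and component cost $\tau/\delta^2$. Use the prizes $\alpha+M\mathbf 1_S$, where $M>A+\rho\omega/\delta^2$.

Every vertex of $S$ is fully covered, and $\alpha(J)=\rho(\operatorname{st}(J)+\tau)$ whenever $x_J>0$. The resulting graph thus has value at least $M|S|-\rho\omega/\delta^2$. By the choice of $M$, it contains all of $S$.

While some cluster in $S$ is split between components, join two of those components by an edge of length at most $\tau/\delta^2$. The component costs pay for these edges. We obtain a graph $F_0$ with
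$$d(F_0)\le\alpha(F_0)+\rho\omega/\delta^2.$$
Each cluster in $S$ lies in one component of $F_0$, and each component contains such a cluster. In particular, $\operatorname{comp}(F_0)\le m$.

Next add any missing ends of the links of $F''$ as isolated vertices. For each link, apply Lemma 3.7 to the optimal tree that defines it. The final graph $F$ has $\operatorname{comp}(F)\le\operatorname{comp}(F')$.

Each link introduced at most two components. Its surcharge $7\tau/\delta$ pays for their merges and for the additive $\tau$ in Lemma 3.7. Therefore
$$\operatorname{net}(F)-\operatorname{net}(F_0)\le d'(F')+3\tau m/\delta.$$
Using $\beta\le\alpha$ and (3.4), we get $d(F)\le\alpha(F)+d'(F')+O(\Delta)$. Finally, $S\subseteq V(F)$ gives $\pi(F)\ge\alpha(F)+\pi'(F')$. □

**Theorem 3.9.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a (possibly empty) tree $T$ such that, for every tree $T^*$,*
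$$\pi(T)-d(T)\ge\pi(T^*)-\rho\,d(T^*)-\varepsilon\,\pi(V).$$

*Proof.* Assume $\Pi=\pi(V)>0$, and start with $\eta_0=\delta\Pi/|V|$. While $4^L\eta_j\le\delta^2\Pi$, perform round $j$ on the current instance and set $\eta_{j+1}=\tau_j$. Number the rounds $0,\dots,h-1$. The scale at least doubles in each round, so $h=O(\log|V|)$.

Put $\Omega=\sum_j\omega_j$. Round $j$ removes prize $A_j$, so $\sum_jA_j\le\Pi$. Since $|R_{j+1}|=m_j$, the definitions and (3.4) give
$$\sum_{j<h}\Delta_j\le\frac\Omega{\delta^2}+\delta\Pi,\qquad\sum_{j\le h}\eta_j|R_j|\le\Omega+2\delta\Pi,\qquad\sum_{j<h}\frac{\tau_j}\delta\le2\delta\Pi.\tag{3.6}$$

We now bound $\Omega$. For $j<h-1$ we have $\bar\tau_j\le2^L\tau_j\le\tau_{j+1}$. Lemmas 3.8 and 3.4 then give
$$\Gamma_j(\bar\tau_j)\le A_j+\Gamma_{j+1}(\tau_{j+1})+O(\Delta_j)\le A_j+A_{j+1}+O(\Delta_j).$$
For the last round we use $\Gamma_{h-1}(\bar\tau_{h-1})\le\Pi$. Summing (3.3) over the rounds, and applying Lemma 3.4 and (3.6), we find
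$$L\,\Omega=O(\Pi+\Omega/\delta^2).$$
Since $L=\delta^{-3}$ and $\delta$ is small, this gives $\Omega=O(\delta^3\Pi)$. All three sums in (3.6) are thus $O(\delta\Pi)$.

The stopping rule now implies $|R_h|=O(4^L/\delta)$, a constant. We solve the last instance exactly by enumeration, and lift the solution through all rounds by Lemma 3.8. Applying Lemma 3.6 repeatedly to $T^*$ shows that the total loss is $O(\delta\Pi)$. We choose $\delta$ so that this is at most $\varepsilon\Pi$.

Each linear program and auxiliary graph has polynomial size. The constraint matrices have entries $0$ and $1$. With basic solutions, each round therefore adds only polynomially many bits to a common denominator of the data. □

### 3.3. Reduction from the Elevated Mean Problem.

The error in Theorem 3.9 depends on the total prize. We control it by first discarding most of the prize outside an optimal set.

**Theorem 3.10.** *For an absolute constant $C$, there is a deterministic polynomial-time $(1.189,C)$ bi-criteria approximation algorithm for the $k$-Elevated Mean problem.*

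*Proof.* Put $\varepsilon=10^{-4}$ and $C=109/\varepsilon^2$. Let $S^*$ be optimal, with size $k^*$ and value $P=p(S^*)$, which we may assume positive. We guess $k^*$, a vertex $r$ of largest value in $S^*$, and a number $\lambda$ with
$$2\rho k^*\le\lambda P\le2(1+\varepsilon)\rho k^*<3k^*.$$
Since $\max p\le P\le n\max p$, there are polynomially many guesses. The algorithm returns the best candidate of size at most $Ck$ over all guesses. We analyze the correct guess, working in the component of $r$ with unit edge costs.

Start with $U=\{r\}$. Apply Fact 2.1 with prizes $\lambda p/\varepsilon$ outside $U$ and zero on $U$. If the returned tree has more prize than cost, add its vertices to $U$ and repeat. The set $U$ stays connected, and the inequality $|U|\le\lambda p(U)/\varepsilon$ holds initially and is preserved. When the loop stops, comparison with a spanning tree of $S^*$ gives
$$\lambda\,p(S^*\setminus U)\le2\varepsilon k^*.\tag{3.7}$$

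Put $\ell=36k^*/\varepsilon^2$. If $|U|>\ell$, split a spanning tree of $U$ by Fact 2.2(b) and make each piece a candidate. Each piece has at most $Ck$ vertices, and their sizes sum to at most $2|U|$. One piece therefore has average value at least $\varepsilon/(2\lambda)$. Its score is at least $\varepsilon\sqrt\ell/(2\lambda)\ge OPT$.

If $|U|\le\ell$, make $U$ a candidate. We are done unless its score is below $OPT$, in which case
$$\lambda p(U)\le\lambda P\sqrt{\ell/k^*}\le18k^*/\varepsilon.$$
Apply Theorem 3.9 with accuracy $\varepsilon^2/18$ to the shortest-path metric and the prizes $\pi=\lambda p\,\mathbf 1_U$. By (3.7), the returned tree satisfies
$$\pi(T)-d(T)\ge(2\rho-2\varepsilon)k^*-\rho(k^*-1)-\varepsilon k^*\ge(\rho-3\varepsilon)k^*+1.$$
Expanding its edges into paths gives a connected candidate $S$ with $|S|\le d(T)+1\le\pi(V)\le Ck$. By the inequality of arithmetic and geometric means,
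$$\lambda p(S)\ge|S|+(\rho-3\varepsilon)k^*\ge2\sqrt{(\rho-3\varepsilon)k^*|S|}.$$
Therefore
$$\frac{p(S)}{\sqrt{|S|}}\ge\frac{\sqrt{\rho-3\varepsilon}}{(1+\varepsilon)\rho}\cdot\frac P{\sqrt{k^*}}\ge\frac{OPT}{1.189}.\qquad\square$$

For $k=n$ the size bound is vacuous, and we obtain the main result.

**Theorem 3.11.** *The Elevated Mean problem has a deterministic polynomial-time $1.189$-approximation algorithm.*

## 4. Analysis of the Rounding

It remains to prove Lemma 3.2. By continuity we may assume that all edge lengths are positive. We view $Q$ as a union of line segments, and let $B_e$ be the set of terminals below the edge $e$. Put
$$\phi(Y)=\sigma(J\setminus Y)-g(Y).$$
This is the least possible sum of the length bought and the prizes of the unmarked terminals left unconnected.

### 4.1. Upper Bound for a Fixed Marked Set.

**Lemma 4.1.** *The points $\xi$ of $Q$ can be given weights $w_\xi\in[0,1]\cup\{2\}$ and, where $w_\xi>0$, sets $K_\xi\subseteq J$ and terminals $v_\xi\in K_\xi$. These data are piecewise constant and have the following properties.*

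1. *For each terminal $v$, we have $\int_{\{\xi:\,v_\xi=v\}}w_\xi\,d\xi\le\sigma_v$.*
2. *If $w_\xi=2$ and $\xi$ is interior to the edge $e$, then $K_\xi=B_e$.*
3. *For every $Y\subseteq J$ and every subtree $H\ni r$ made of whole edges,*
$$\phi(Y)\le c(H)+\int_{Q\setminus H}w_\xi\,\mathbf 1[K_\xi\cap Y=\emptyset]\,d\xi.$$

*Proof.* We grow closed connected sets called *moats*. At time $z=0$, each terminal $v$ is its own moat and has funds $\sigma_v$. A moat is *active* while one of its terminals has funds. An active moat expands at unit speed in all available directions, and its first funded terminal, in a fixed order, pays at rate $2$. Moats merge when they touch. The process ends when all funds are spent.

Suppose a moat not containing $r$ sweeps the point $\xi$ while it has $f$ advancing fronts. Set $w_\xi=2/f$, let $K_\xi$ be its set of terminals, and let $v_\xi$ be its payer. All other points, including the finitely many where events occur, get weight zero. The weights distribute exactly the payments of the moats not containing $r$, which proves (1). Such a moat always has an upward front. If it has no other front, it contains everything below that one, which proves (2).

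For (3), put $Z=H\cup Y$ and call a moat *free* if it avoids $Z$. For a current moat $S$, let $u(S)$ be the total paid by its terminals while they were in free moats. An inactive free moat has $u(S)=\sigma(S)$.

We claim the following at every time $z$. For any list of $j$ points of $S$, there is a finite union $F\subseteq S$ of segments and points that contains the listed points and satisfies:

- **(a)** if $S$ is free, and either $j\ge2$ or both $j=1$ and $S$ is active, then $F$ is connected and $c(F)+\sigma(S\setminus F)\le u(S)+(j-2)z$;
- **(b)** if $S$ is not free and $j\ge0$, then each component of $F$ meets $Z$ and $c(F)+\sigma(S\setminus F)\le u(S)+jz$.

The claim holds at time zero. If an active moat grows for time $\zeta$, reaching the listed points from the old moat costs at most $j\zeta$. The relevant bound grows by exactly $j\zeta$. For an inactive moat, the bounds do not decrease.

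At an event time, we first process contacts with $Z$, then merges one at a time, and then deactivations. When a free moat reaches $Z$, add the contact point to the list. Statement (a) then implies (b).

Every merge involves an active moat. If the other moat is free, inactive and contains no listed point, leave it out and pay its prize, which equals its $u$-value. If neither moat is free, take the union of the two solutions. In the remaining cases, add the meeting point to both lists. Suppose the lists originally had $j_1$ and $j_2$ points, where $j_1+j_2=j$.

- If both moats are free, the coefficients of $z$ sum to $(j_1-1)+(j_2-1)=j-2$.
- If exactly one is free, they sum to $(j_1-1)+(j_2+1)=j$.

This proves the claim.

At the end, leave out the free moats, apply (b) with $j=0$ to the others, and buy $H$. Partial edges can be discarded, since $Z$ consists of vertices and whole edges. Thus $\phi(Y)$ is at most $c(H)$ plus the total paid by free moats. A point swept by a free moat lies outside $H$ and has $K_\xi\cap Y=\emptyset$. This gives (3). □

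### 4.2. Integration over Time.

*Proof of Lemma 3.2.* For $K\subseteq J$, put $q_K(t)=\mathbb P(K\cap Y_t=\emptyset)$, and write $q_v$ for $q_{\{v\}}$. Define
$$\epsilon_v=q_v+q_v',\qquad\kappa_v=\int_0^\infty\epsilon_v\,dt.$$
Then $\int_0^\infty q_v\,dt=1+\kappa_v$.

In a state $Y$ disjoint from $K$, let $h_K(Y)$ be the rate at which $K$ receives a mark. We have
$$q_K+q_K'=\mathbb E\bigl[\mathbf 1[K\cap Y_t=\emptyset]\,(1-h_K(Y_t))\bigr].$$
For $v\in K$ we have $h_K\ge h_{\{v\}}$ and $h_{\{v\}}\le1$. Hence
$$\epsilon_v\ge0\qquad\text{and}\qquad q_K+q_K'\le\epsilon_v\quad(v\in K).\tag{4.1}$$

Define a switching time and a threshold by
$$s=-2\ln(2-\sqrt2),\qquad\theta(t)=2e^{-t/2}-1.$$
They satisfy
$$\theta(0)=1,\qquad2\theta'=-(1+\theta),\qquad2\theta(s)=e^{-s}=6-4\sqrt2,\qquad s+e^{-s}=1.41274\ldots<\rho.\tag{4.2}$$

We apply Lemma 4.1(3) to $Y_t$ with the following subtree $H$. For $t>s$, take $H=\{r\}$. For $t\le s$, first take all edges with $q_{B_e}(t)<\theta(t)$. They form a subtree containing $r$, because $q_{B_e}$ can only decrease towards the root. The remaining edges form pendant subtrees, each with a top edge $e^*$ that has $q_{B_{e^*}}(t)\ge\theta(t)$. Add such a subtree to $H$ if it contains no marked terminal below $e^*$.

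Charge a point $1$ if it lies in $H$, and $w_\xi\mathbf 1[K_\xi\cap Y_t=\emptyset]$ otherwise. Let $\chi_\xi(t)$ be its expected charge. We show that
$$\int_0^\infty\chi_\xi(t)\,dt\le\rho+w_\xi\kappa_{v_\xi},\tag{4.3}$$
where the last term is zero if $w_\xi=0$. In that case the integral is at most $s$. Otherwise, write $v=v_\xi$.

*Case $w_\xi\le1$.* The expected charge is at most $1$ before time $s$, and at most $w_\xi q_v$ afterwards. Moreover,
$$\int_s^\infty q_v=q_v(s)+\int_s^\infty\epsilon_v,\qquad q_v(s)=e^{-s}+\int_0^se^{t-s}\epsilon_v(t)\,dt.$$
The total is thus at most $s+w_\xi(e^{-s}+\kappa_v)$, as required.

*Case $w_\xi=2$.* Let $\xi$ lie on $e$, so that $K_\xi=B_e$, and write $q=q_{B_e}$. Consider $t\le s$. If $q<\theta$, the charge is $1$.

If $q\ge\theta$, then $e$ lies in a pendant subtree with top edge $e^*$. The charge is $1$ when $B_{e^*}$ has no mark. It is $2$ when $B_{e^*}$ has a mark but $B_e$ has none, and it is $0$ otherwise. By (4.2),
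$$\chi_\xi=2q-q_{B_{e^*}}\le2q-\theta=1-2(q-\theta)'+2(q+q').$$
Together with (4.1), this shows that for almost every $t\le s$,
$$\chi_\xi\le1-2\frac{d}{dt}(q-\theta)^++2\epsilon_v.$$
For $t>s$ we have $\chi_\xi=2q\le-2q'+2\epsilon_v$. Since $q(0)=\theta(0)$, integration gives
$$\int_0^\infty\chi_\xi\le s-2\bigl(q(s)-\theta(s)\bigr)^++2q(s)+2\kappa_v\le s+2\theta(s)+2\kappa_v.$$
This proves (4.3).

Integrating (4.3) over $Q$ and using Lemma 4.1(1), we obtain
$$\mathbb E\int_0^\infty\phi(Y_t)\,dt\le\rho\,c(Q)+\sum_v\sigma_v\kappa_v.$$
On the other hand,
$$\mathbb E\int_0^\infty\sigma(J\setminus Y_t)\,dt=\sigma(J)+\sum_v\sigma_v\kappa_v.$$
Subtracting the first relation from the second proves the lemma. □

## 5. Conclusion

Table 1 compares the guarantees for the Elevated Mean problem on general graphs.

| Work | Tree subroutine | Ratio |
|---|---|---|
| Yu [10] | quota version, factor $2$ | $\sqrt2\approx1.414$ |
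| Consequence of [5] | Lagrangian version, factor $2\sqrt2-1+\varepsilon$ | $1.353$ |
| Theorem 3.11 | Theorem 3.9, factor $1.4128$ | $1.189$ |

Table 1. Approximation ratios for the Elevated Mean problem

Three questions remain open.

- For the $k$-Elevated Mean problem our result is only bi-criteria, with a large constant $C$. We do not improve the ratio $2$ under a strict size bound.
- Can the error $\varepsilon\pi(V)$ in Theorem 3.9 be replaced by $\varepsilon\,d(T^*)$?
- The exponent of the running time is very large. Can a practical algorithm achieve a similar ratio?
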